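# SINGLE-PASS CONTEXTUAL STOCHASTIC BILEVEL OPTIMIZATION HAS COMPLEXITY $\Theta(\kappa^9\epsilon^{-4})$, AND FIRST-ORDER ORACLES SUFFICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In contextual stochastic bilevel optimization (CSBO), each random context has its own lower-level problem. The existing fully first-order method finds an $\epsilon$-stationary point with $\widetilde{\mathcal O}(\epsilon^{-6})$ samples and gradients, while Hessian-based methods need $\widetilde{\mathcal O}(\epsilon^{-4})$. We determine the optimal joint dependence on $\epsilon$ and the lower-level condition number $\kappa$ for algorithms that process contexts one at a time, as these methods do. Under the same assumptions, we give a fully first-order algorithm that uses $\mathcal O(\kappa^4\epsilon^{-3})$ contexts and $\mathcal O(\kappa^9\epsilon^{-4})$ conditional samples and gradients, with no logarithmic factors. We prove that both bounds are optimal up to numerical constants, even against randomized algorithms that receive derivatives of every order. The leading terms also match in each smoothness constant, the noise level and the initial gap.

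## 1 INTRODUCTION

Contextual stochastic bilevel optimization (CSBO), due to Hu et al. (2023), is the problem

$$\begin{aligned}&\min_{x\in\mathbb R^{d_x}}F(x):=\mathbb E_{\eta,\xi}[f(x,y^\star(x;\xi);\eta,\xi)]\\&\text{where}\quad y^\star(x;\xi):=\arg\min_{y\in\mathbb R^{d_y}}\mathbb E_{\eta|\xi}[g(x,y;\eta,\xi)].\end{aligned}\tag{1}$$

Here $g$ is strongly convex in $y$, and $F$ may be nonconvex. An algorithm can draw contexts $\xi\sim\mathbb P_\xi$ and conditional samples $\eta\sim\mathbb P_{\eta|\xi}$. Applications include meta-learning and robust optimization with side information. Stochastic bilevel optimization (SBO) is the case of a single context.

Fast SBO methods track one lower-level solution as $x$ moves. In CSBO, each new context brings a new lower-level problem. Hu et al. (2023) control the resulting cost by multilevel Monte Carlo (MLMC) and obtain $\widetilde{\mathcal O}(\epsilon^{-4})$ with second derivatives of $g$. Anonymous (2025, Theorem 3.4) obtains $\widetilde{\mathcal O}(\epsilon^{-6})$ with gradients alone. That paper asks whether gradients can achieve $\epsilon^{-4}$, and suggests that more smoothness may be necessary. Neither work identifies the price of ill-conditioning.

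Our contributions are the following.

- We give a fully first-order method that improves all six complexities in Theorem 3.4 of Anonymous (2025), under the same assumptions (Theorem 3.3). Four become $\widetilde{\mathcal O}(\epsilon^{-3})$ and the other two become $\mathcal O(\epsilon^{-4})$.
- We prove lower bounds that match the leading sample complexities in every problem parameter (Theorem 3.4). They hold for all single-pass algorithms, and they show that higher-order oracles can save at most a constant factor in these terms.
- We identify the source of the $\epsilon^{-4}$ term. It comes only from the noise of $\nabla_2g$ at the lower-level solution. If that noise vanishes, the total cost is $\widetilde{\mathcal O}(\epsilon^{-3})$.

In the table, the strong convexity modulus is $1/\kappa$ and all other constants equal one. The first two rows suppress $\kappa$.

| | Oracle order | Samples of $\xi$ | $\nabla_1f,\nabla_2f,\nabla_1g$ | Samples of $\eta$; all oracle calls |
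|---|---|---|---|---|
| Hu et al. (2023) | second | $\widetilde{\mathcal O}(\epsilon^{-4})$ | $\widetilde{\mathcal O}(\epsilon^{-4})$ | $\widetilde{\mathcal O}(\epsilon^{-4})$ |
| Anonymous (2025) | first | $\widetilde{\mathcal O}(\epsilon^{-6})$ | $\widetilde{\mathcal O}(\epsilon^{-6})$ | $\widetilde{\mathcal O}(\epsilon^{-6})$ |
| Theorem 3.3 | first | $\mathcal O(\kappa^4\epsilon^{-3})$ | $\widetilde{\mathcal O}(\kappa^6\epsilon^{-3})$ | $\mathcal O(\kappa^9\epsilon^{-4})$ |
| Theorem 3.4 (single pass) | any | $\Omega(\kappa^4\epsilon^{-3})$ | | $\Omega(\kappa^9\epsilon^{-4})$ |

### 1.1 Related Work

Fully first-order SBO methods were developed by Kwon et al. (2023) and Chen et al. (2025). With smooth stochastic gradients, Kwon et al. (2024) reach $\epsilon^{-4}$. With smooth sample Hessians as well, Yang et al. (2023) reach $\epsilon^{-3}$ by finite differences. These methods rely on having a single lower-level problem. Bouscary et al. (2025) reduce CSBO to SBO under analyticity and conditions on $\mathbb P_\xi$.

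Our algorithm combines several known devices. The linearly tilted lower-level problem is also used by Zhang et al. (2026), and we solve it by SVRG (Johnson & Zhang, 2013). Comparing a batch with its two halves is antithetic MLMC (Blanchet & Glynn, 2015; Giles, 2015). The recursive updates follow SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Hu et al. (2024) study MLMC gradient methods and their combination with variance reduction.

Our lower bound builds on the zero-chains and soft projections of Carmon et al. (2020) and Arjevani et al. (2023). The closest bilevel results concern SBO with an oracle that has bounded variance but need not be smooth. In that model, Gu et al. (2026) prove $\Omega(\kappa^8\epsilon^{-6})$ and Zhang et al. (2026) prove $\widetilde\Theta(\kappa^{11}\epsilon^{-6})$. Both use a lower-level block whose solution is $\kappa x$, and compensated quadratic blocks with prescribed solutions. Zhang et al. also use a recursive hierarchy to exploit variation of the lower-level Hessian, at a logarithmic loss. We use all three ideas. Their bounds do not apply to smooth sample functions, so we need a different way to hide information. Our hierarchy is a binary tree and loses no logarithm.

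### 1.2 Preliminaries and Notation

Subscripts $1$ and $2$ denote the $x$ and $y$ blocks of vectors, matrices and derivatives. Norms are Euclidean or operator norms, and $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. The symbols $C,\mathcal O,\Omega,\Theta,\asymp$ involve only numerical constants. We write $\bar f,\bar g$ for conditional means given $\xi$, and $f_T,g_T$ for averages over a batch $T$ of conditional samples.

An algorithm observes a sample $(\eta,\xi)$ only through queries at points $(x,y)$ of its choice. It may query a sample repeatedly. It has **context memory $B$** if it holds at most $B$ contexts at any time. A released context can no longer be sampled or queried, but everything computed from it may be kept. A **single-pass** algorithm has $B=1$. The MLMC methods of Hu et al. (2023) and Anonymous (2025) are single-pass, and so is ours.

## 2 ALGORITHMS

**Assumption 2.1.** *Problem (1) satisfies the following conditions.*

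*(i) For all $\eta,\xi$, the function $f$ is $C^1$, and $g$ is $C^2$ and $\mu$-strongly convex in $y$.*

*(ii) For all $\eta,\xi$, the maps $f,\nabla f,\nabla g,\nabla^2g$ are Lipschitz in $(x,y)$ with positive constants $\ell_{f,0},\ell_{f,1},\ell_{g,1},\ell_{g,2}$.*

*(iii) For all $x$, $\ \mathbb E\|\nabla_2g(x,y^\star(x;\xi);\eta,\xi)\|^2\le\tau^2$.*

**Assumption 2.2.** *The starting points satisfy $F(x_0)-\inf F\le\Delta$ and $\|y_0-y^\star(x_0;\xi)\|_{L^2}\le D_0$.*

Apart from the usual finite gap $\Delta$, these follow from Assumptions 2.1 and 2.3 of Anonymous (2025), with $\tau=\tau_g$ and $D_0^2=2b/\mu_g$ in that paper's notation. Define

$$\kappa=\frac{\ell_{g,1}}\mu,\quad \Gamma=2\kappa\ell_{f,0},\quad \Lambda=2\kappa\Big(\ell_{f,1}+\frac{\ell_{f,0}\ell_{g,2}}{\mu}\Big),\quad L=2\kappa\Lambda,\quad\sigma=\frac{\Lambda\tau}{\mu}.\tag{2}$$

Here $\Gamma$ bounds the hypergradient, $\Lambda$ is its sensitivity to $y$, and $L$ is the smoothness of $F$. The quantity $\sigma$ measures how lower-level noise affects the hypergradient. For a target accuracy $\epsilon$, set

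$$J=\lceil\log_2(100\Gamma/\epsilon)\rceil,\quad a_j=2^{-j}\Gamma,\quad a=a_J,\quad\alpha=a/L,\quad K=2\lceil\Delta L/a^2\rceil.$$

### 2.1 The Basic Estimator

For a vector $p$ and a symmetric matrix $A$, let $P(A)=[\,I,\,-A_{12}A_{22}^{-1}]$ and $\Phi(p,A)=P(A)p$. Define the following functions of $(x,y)$:

$$h_T=\Phi(\nabla f_T,\nabla^2g_T),\qquad h_\xi=\Phi(\nabla\bar f,\nabla^2\bar g).$$

By the implicit function theorem (Ghadimi & Wang, 2018; Hu et al., 2023), $y^\star(\cdot;\xi)$ is $\kappa$-Lipschitz and

$$\nabla F(x)=\mathbb E_\xi\,h_\xi(x,y^\star(x;\xi)).\tag{3}$$

Algorithm 1 approximates $h_T(x,y)$ from gradients. Its tilted problem is centered at the input $y$. As a result, the penalty parameter $\lambda$ never multiplies the error $y-y^\star$.

**Algorithm 1**

**Input:** a point $(x,y)$, a context $\xi$, a batch $T$, and $\lambda=4^J\Lambda/(2\ell_{g,1})$.

1. Set $z=y$ and $u_0=\lambda^{-1}\nabla_2f_T(x,y)-\nabla_2g_T(x,y)$.
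2. Repeat the following epoch $2J$ times.
   - Set $\tilde z=z$ and $\tilde u=\nabla_2g_T(x,\tilde z)+u_0$.
   - Repeat $\lceil192\kappa^2\rceil$ times: choose $\eta\in T$ uniformly and set
   $$z\leftarrow z-\frac{\nabla_2g(x,z;\eta,\xi)-\nabla_2g(x,\tilde z;\eta,\xi)+\tilde u}{64\kappa\ell_{g,1}}.$$

**Output:** $\hat h_T(x,y)=\nabla_1f_T(x,y)+\lambda\big(\nabla_1g_T(x,z)-\nabla_1g_T(x,y)\big)$.

### 2.2 Derivation of Algorithm 2

Locating $y^\star$ and evaluating $h_\xi$ require different numbers of samples, so we use two sample sizes and a burn-in length:

$$n_j=\lceil16\sigma^2/a_j^2\rceil,\qquad m_j=2^j\lceil10\kappa^2\rceil,\qquad t_0=\big\lceil2\kappa\ln\big(2(\Lambda D_0/a+K)^2\big)\big\rceil.$$

Given a context, run SGD from $y_0$ on fresh conditional samples:

$$y_{t+1}=y_t-\beta_t\nabla_2g(x,y_t;\eta_t,\xi),\qquad\beta_t=\frac{2}{\mu(4\kappa+(t-t_0)_+)}.\tag{4}$$

Write $Y_j(x)=y_{t_0+n_j}$. At level $j$, also draw a fresh batch $T$ of size $m_j$. For $j\ge1$, let $T',T''$ be its halves. Define

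$$\begin{aligned}Z_0(x)&=h_T(x,Y_0(x)),\\ Z_j(x)&=h_T(x,Y_j(x))-\tfrac12\big[h_{T'}(x,Y_{j-1}(x))+h_{T''}(x,Y_{j-1}(x))\big].\end{aligned}\tag{5}$$

Let $\hat Z_j$ be the same expression with $\hat h$ in place of $h$.

The variable $Z_j$ has size $\mathcal O(a_j)$ and changes by $\mathcal O(a)$ in a step of length $\alpha$. We therefore refresh level $j$ every $a_j/a$ steps and update it recursively in between. Put

$$q_j=2^{J-j},\qquad w_j=\big\lceil\min\{J+1,\,2^{j/2},\,2^{(J-j)/2}\}\big\rceil,$$

so that $\sum_{j=0}^J1/w_j\le8$.

**Algorithm 2**

**Input:** $x_0,y_0$. For $k=0,\dots,K-1$:

1. For $j=0,\dots,J$:
   - If $q_j$ divides $k$, let $v_k^j$ be the mean of $w_jq_j^2$ independent copies of $\hat Z_j(x_k)$.
   - Otherwise, let $v_k^j$ be $v_{k-1}^j$ plus the mean of $w_jq_j$ independent copies of $\hat Z_j(x_k)-\hat Z_j(x_{k-1})$. The two terms of each copy share their context and conditional samples.
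2. Set $v_k=\sum_jv_k^j$ and $x_{k+1}=x_k-\alpha v_k/\|v_k\|$, with $0/0=0$.

**Output:** $\hat x=x_{\hat k}$, where $\hat k$ is uniform among the $K/2$ indices with the smallest $\|v_k\|$.

## 3 COMPLEXITY ANALYSIS

We first record the properties of the level estimators.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, for every fixed $x$ with $\|x-x_0\|\le K\alpha$ and every $0\le j\le J$:*

*(a) $\|\sum_{i=0}^J\mathbb EZ_i(x)-\nabla F(x)\|\le2a$;*

*(b) $\|Z_j(x)\|_{L^2}\le6a_j$;*

*(c) every realization of $Z_j(\cdot)$ is $2L$-Lipschitz;*

*(d) $\|\hat Z_j(x)-Z_j(x)\|_{L^2}\le2^{1-J}a$.*

**Remark 3.2.** In Anonymous (2025, Lemma 3.2), the growing penalty leads to a variance bound of order $\epsilon^{-2}$, and hence to the rate $\epsilon^{-6}$. Parts (b) and (c) do not involve the penalty.

Let $\mathcal L=\ln(2+\Lambda D_0/\epsilon+\Delta L/\epsilon^2)$. The upper bound is proved in Appendix A.5.

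**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold and $0<\epsilon\le\min\{\Gamma,\Delta L/\Gamma\}$. Then Algorithm 2 returns $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. On every run it uses*

- *$\mathcal O(\Delta L\Gamma\epsilon^{-3})$ samples of $\xi$;*
- *$\mathcal O(\kappa^2\Delta L\Gamma\epsilon^{-3}\mathcal L^2)$ evaluations of $\nabla_1f$, $\nabla_2f$ and $\nabla_1g$;*
- *$\mathcal O(\Delta L\sigma^2\epsilon^{-4}+\kappa^2\Delta L\Gamma\epsilon^{-3}\mathcal L^3)$ samples of $\eta$ and evaluations of $\nabla_2g$.*

In the next theorem, a query may return the values and all existing derivatives of $f$ and $g$. The proof is in Appendices A.6–A.9.

**Theorem 3.4.** *There is a numerical constant $c>0$ with the following property. Fix the constants in Assumptions 2.1 and 2.2, with $\kappa\ge6$ and $D_0\ge\Gamma/\Lambda$. Let $B\ge1$ be an integer, and let*

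$$0<\epsilon\le\Delta L/\Gamma,\qquad\epsilon(\sqrt B+\mathcal L^8)\le c\,\Gamma.$$

*Consider a randomized algorithm with context memory $B$. Suppose that on all instances with these constants, in all dimensions, it achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ with a uniformly bounded expected number of queries. Then its worst-case expected numbers of contexts and of queried conditional samples are, respectively, at least*

$$c\,\frac{\Delta L\Gamma}{\epsilon^3}\qquad\text{and}\qquad\frac{c}{\sqrt B}\,\frac{\Delta L\sigma^2}{\epsilon^4}.$$

*The second bound therefore also holds for the number of queries.*

In this parameter range, for $\tau>0$ and all sufficiently small $\epsilon$, the optimal dimension-free single-pass sample and gradient complexity is thus

$$\Theta\left(\frac{\Delta\,\kappa^4\tau^2}{\mu^2\epsilon^4}\Big(\ell_{f,1}+\frac{\ell_{f,0}\ell_{g,2}}\mu\Big)^3\right).$$

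Under the usual normalization, the accuracy range does not depend on $\kappa$.

**Corollary 3.5.** *Let $\mu=1/\kappa$, and let all other constants in Assumptions 2.1 and 2.2 equal one. There is a numerical $\epsilon_0>0$ such that, for all $\kappa\ge6$ and $\epsilon\le\epsilon_0$, single-pass CSBO has dimension-free complexity $\Theta(\kappa^4\epsilon^{-3})$ in contexts and $\Theta(\kappa^9\epsilon^{-4})$ in conditional samples and queries. Algorithm 2 attains these orders simultaneously.*

*Proof.* Here $\Gamma\asymp\kappa$, $\Lambda\asymp\kappa^2$, $L\asymp\sigma\asymp\kappa^3$ and $\mathcal L=\mathcal O(\log(\kappa/\epsilon))$. Also $\Gamma/\Lambda\le1$. The hypotheses of both theorems hold once $\epsilon_0$ is small. Finally, $\mathcal L^3=\mathcal O(\kappa/\epsilon)$, so $\kappa^6\epsilon^{-3}\mathcal L^3=\mathcal O(\kappa^9\epsilon^{-4})$. □

The corollary extends to any constant $B$. We do not claim optimality among algorithms that revisit an unbounded number of contexts, nor optimality of the second count in Theorem 3.3. All bounds assume exact arithmetic.

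## A PROOFS OF MAIN RESULTS

### A.1 Methodologies and Roadmap

Appendices A.2–A.4 prove Lemma 3.1, and A.5 deduces the upper bound.

The lower bound has three parts. Appendix A.6 builds a long chain that decomposes into one pair of pieces per dyadic scale. Appendix A.7 uses this decomposition to realize the chain as a CSBO objective with the prescribed constants. Appendix A.8 shows that progress is expensive: a context reveals nothing about the finest links until its lower-level solution has been located accurately, and even then it reveals only a noisy copy of the next direction. The symbols introduced in A.6–A.9 are local to those subsections.

### A.2 Useful Lemmas

Let $\mathcal K$ be the convex set of pairs $(p,A)$ with $A$ symmetric, $\|p\|\le\ell_{f,0}$, $\|A\|\le\ell_{g,1}$ and $A_{22}\succeq\mu I$. On $\mathcal K$ we have $\|P(A)\|\le2\kappa$ and $\|\Phi\|\le\Gamma$.

**Lemma A.1.** *For $(p,A),(p',A')\in\mathcal K$, put $M=\operatorname{diag}(0,A_{22}^{-1})$ and $r=p'-p-(A'-A)Mp$. Then*

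$$\Phi(p',A')-\Phi(p,A)=P(A')r=P(A)r-P(A')(A'-A)Mr.\tag{6}$$

*Consequently, $h_T$ and $h_\xi$ are $\Lambda$-Lipschitz, and $\nabla F$ is $L$-Lipschitz.*

*Proof.* Block multiplication gives $P(A')A'M=0$ and $P(A')AM=P(A')-P(A)$. Hence

$$P(A')-P(A)=-P(A')(A'-A)M.$$

Applying this identity to $p$ and to $r$ proves the two equalities. The first yields

$$\|\Phi(p',A')-\Phi(p,A)\|\le2\kappa\big(\|p'-p\|+\ell_{f,0}\|A'-A\|/\mu\big).\tag{7}$$

Assumption 2.1(ii) now gives the constant $\Lambda$. By (3), $\nabla F$ has Lipschitz constant at most $(1+\kappa)\Lambda\le L$. □

**Lemma A.2.** *Fix $\xi$ and $(x,y)$. There is a function $\psi$ with $\mathbb E[\psi(\eta)\mid\xi]=0$ such that, for an i.i.d. batch $T$ of any size $m$,*

$$h_T(x,y)=h_\xi(x,y)+\frac1m\sum_{\eta\in T}\psi(\eta)+R_T,\qquad\|R_T\|_{L^2}\le\frac{10\kappa^2\Gamma}m.$$

*Proof.* Let $(p_i,A_i)$ be the value of $(\nabla f,\nabla^2g)$ for sample $i$, and let $(p,A)$ be its mean. The vector $r_i=p_i-p-(A_i-A)Mp$ is the centered version of $p_i-A_iMp$, whose norm is at most $\Gamma$. So $\|r_i\|_{L^2}\le\Gamma$.

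Apply (6) with $(p',A')$ equal to the batch mean. This gives the expansion with $\psi(\eta_i)=P(A)r_i$ and

$$\|R_T\|\le\frac{2\kappa}{m^2}\Big\|\sum_{i,l}X_{il}\Big\|,\qquad X_{il}=(A_i-A)Mr_l,\qquad\|X_{il}\|_{L^2}\le2\kappa\Gamma.$$

The diagonal sum has $L^2$ norm at most $2\kappa\Gamma m$. For $i\ne l$, the term $X_{il}$ has mean zero in each of its two samples separately. Thus the variables $X_{il}+X_{li}$, $i<l$, are mutually orthogonal, and their sum has norm at most $2\sqrt2\kappa\Gamma m$. Since $2(2+2\sqrt2)<10$, the claim follows. □

### A.3 The Convergence Rate of the Inner Loops

**Lemma A.3.** *Every realization of $Y_j(\cdot)$ is $\kappa$-Lipschitz. If $\|x-x_0\|\le K\alpha$, then $\Lambda\|Y_j(x)-y^\star(x;\xi)\|_{L^2}\le a_j$.*

*Proof.* Since $\beta_t\le1/(2\ell_{g,1})$, each step of (4) is a $(1-\mu\beta_t)$-contraction in $y$. Runs at $x$ and $x'$ with the same samples therefore satisfy

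$$\|y_{t+1}-y'_{t+1}\|\le(1-\mu\beta_t)\|y_t-y_t'\|+\beta_t\ell_{g,1}\|x-x'\|.$$

The first claim follows by induction.

Let $d_t=\mathbb E\|y_t-y^\star\|^2$. Co-coercivity of the sample gradients gives

$$\mathbb E\|\nabla_2g(x,y_t;\eta_t,\xi)\|^2\le2\ell_{g,1}\mathbb E\langle\nabla_2\bar g(x,y_t),y_t-y^\star\rangle+2\tau^2.$$

With strong convexity, this yields $d_{t+1}\le(1-\mu\beta_t)d_t+2\beta_t^2\tau^2$. Hence $d_{t_0}\le e^{-t_0/(2\kappa)}d_0+\tau^2/(\mu\ell_{g,1})$. Induction using $(1-2/u)/u+1/u^2\le1/(u+1)$ then gives

$$d_{t_0+n}\le e^{-t_0/(2\kappa)}d_0+\frac{8\tau^2}{\mu^2(4\kappa+n)}.$$

Finally, $\Lambda\sqrt{d_0}\le\Lambda(D_0+\kappa K\alpha)\le\Lambda D_0+Ka$. By the choices of $t_0$ and $n_j$, each term is at most $a_j^2/(2\Lambda^2)$ when $n=n_j$. □

**Lemma A.4.** *For every fixed input, Algorithm 1 satisfies $\|\hat h_T(x,y)-h_T(x,y)\|_{L^2}\le4^{-J}\Gamma=2^{-J}a$.*

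*Proof.* Let $z^\circ$ be the zero of the $\mu$-strongly monotone map $u(z)=\nabla_2g_T(x,z)+u_0$. Then $\|z^\circ-y\|\le\ell_{f,0}/(\lambda\mu)$. Let $A'$ be the average of $\nabla^2g_T$ on the segment from $(x,y)$ to $(x,z^\circ)$. We have

$$A'_{22}(z^\circ-y)=-\lambda^{-1}\nabla_2f_T(x,y),\qquad\nabla_1g_T(x,z^\circ)-\nabla_1g_T(x,y)=A'_{12}(z^\circ-y).$$

With $z=z^\circ$, the output would thus equal $\Phi(\nabla f_T(x,y),A')$. By (7), this is within $\Lambda\|z^\circ-y\|/2\le4^{-J}\Gamma/2$ of $h_T(x,y)$.

Within an epoch, the search direction has conditional mean $u(z)$ and norm at most $\ell_{g,1}(\|z-z^\circ\|+2\|\tilde z-z^\circ\|)$. Let $\beta=1/(64\kappa\ell_{g,1})$, and let $d_t$ be the mean squared distance to $z^\circ$ after $t$ steps of the epoch. Then

$$d_{t+1}\le(1-\mu\beta)d_t+8\ell_{g,1}^2\beta^2d_0.$$

At the end of the epoch, $d_t\le(e^{-3}+1/8)d_0\le d_0/4$. After $2J$ epochs, $\|z-z^\circ\|_{L^2}\le4^{-J}\ell_{f,0}/(\lambda\mu)$. The output is $\lambda\ell_{g,1}$-Lipschitz in $z$, so this adds an error of at most $4^{-J}\Gamma/2$. □

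### A.4 Bias and Variance: Proof of Lemma 3.1

Part (c) follows from Lemmas A.1 and A.3, and part (d) from Lemma A.4.

For the other parts, note two facts. Replacing $Y_j(x)$ by $y^\star(x;\xi)$ inside any $h_T$ costs at most $a_j$ in $L^2$. Also, at $(x,y^\star(x;\xi))$, the remainder in Lemma A.2 has norm at most $a_j$ for a batch of size $m_j$.

The expectations in (5) telescope to $\mathbb Eh_T(x,Y_J(x))$ with $|T|=m_J$. The two facts and (3) give (a).

For $j\ge1$, make the replacement in all three terms of $Z_j$. The constant and linear terms of Lemma A.2 cancel, so $\|Z_j\|_{L^2}\le2a_j+2a_{j-1}=6a_j$. Finally, $\|Z_0\|\le\Gamma=a_0$. This proves (b). □

### A.5 Proof of Theorem 3.3

**Estimation error.** Let $e_k=v_k-\nabla F(x_k)$. All iterates lie within $K\alpha$ of $x_0$, and the samples of iteration $k$ are independent of the past. So Lemma 3.1 applies conditionally.

The vector $v_k^j$ is a signed sum of at most $2q_j$ batch means of $\hat Z_j$. Keeping the iterates fixed, replace each $\hat Z_j$ by $Z_j$. This changes $v_k$ by at most $\sum_j2q_j2^{1-J}a\le8a$ in $L^2$.

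After the replacement, the error consists of the bias in part (a) and the centered batch means drawn since each level's last refresh. The refresh times are deterministic, and these centered terms are orthogonal across iterations and levels. Their total variance is at most

$$\sum_j\Big(\frac{36a_j^2}{w_jq_j^2}+q_j\frac{(2L\alpha)^2}{w_jq_j}\Big)=40a^2\sum_j\frac1{w_j}\le320a^2.$$

Therefore $\|e_k\|_{L^2}\le(8+2+18)a=28a$.

**Stationarity.** Smoothness gives

$$F(x_{k+1})\le F(x_k)-\alpha\|v_k\|+\alpha\|e_k\|+L\alpha^2/2.$$

Summing and using $\Delta/(K\alpha)\le a/2$, we obtain on every run

$$\bar v:=\frac1K\sum_k\|v_k\|\le a+\frac1K\sum_k\|e_k\|.$$

So $\|\bar v\|_{L^2}\le29a$. The output rule ensures $\|v_{\hat k}\|\le2\bar v$ and $\mathbb E\|e_{\hat k}\|^2\le\frac2K\sum_k\mathbb E\|e_k\|^2$. Hence

$$\|\nabla F(\hat x)\|_{L^2}\le(58+28\sqrt2)a\le100a\le\epsilon.$$

**Cost.** The range of $\epsilon$ gives $K\asymp\Delta L/\epsilon^2$, $2^J\asymp\Gamma/\epsilon$, $K\ge2^J$, $J=\mathcal O(\mathcal L)$ and $t_0=\mathcal O(\kappa\mathcal L)$. Level $j$ therefore uses at most $3Kw_jq_j$ contexts. Each requires $\mathcal O(m_j)$ evaluations of $\nabla f$ and $\nabla_1g$, and $\mathcal O(t_0+n_j+Jm_j)$ conditional samples and evaluations of $\nabla_2g$. The three terms defining $w_j$ give

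$$\sum_jw_jq_jm_j=\mathcal O(\kappa^22^JJ^2),\qquad\sum_jw_jq_j=\mathcal O(2^J),\qquad\sum_j\frac{w_jq_j}{a_j^2}=\frac1{a^2}\sum_j\frac{w_j}{q_j}=\mathcal O(a^{-2}).$$

Together with $n_j\le1+16\sigma^2/a_j^2$, these prove all three counts. □

### A.6 A Chain Indexed by a Binary Tree

Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. We call $\varphi(s)$ and $\varphi(s+1/4)$ the *gates* of $s$. Both vanish for $s\le1/4$.

Take a complete binary tree of height $N$, with leaves at height $0$. Each node $\nu$ has a *flag* $o_\nu\in(-1,1)$. Each internal node also has a *switch* $c_\nu\in(-1,1)$ and children $\nu0,\nu1$. List these coordinates as $s_1,s_2,\dots$ in the recursive order: left subtree, switch, right subtree, flag. The root flag comes last.

Put $\rho_k=2^k/(k+1)^2$, $M_0=2$ and $M_k=2M_{k-1}+6\rho_k$. Then $M_k\le6\cdot2^k$. For a leaf, let $V_\nu=\psi_\nu=1+o_\nu$. At height $k\ge1$, let

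$$\begin{aligned}V_\nu&=(1-\varphi(c_\nu))V_{\nu0}+\varphi(c_\nu)V_{\nu1}+\psi_\nu,\\ \psi_\nu&=M_{k-1}\varphi(c_\nu)+\rho_k\big[\varphi(o_{\nu0})+\varphi(c_\nu+\tfrac14)\big](1+c_\nu)+\rho_k\varphi(o_{\nu1})(1+o_\nu).\end{aligned}$$

Let $V$ be the function at the root. Unrolling the recursion gives $V=\sum_\nu p_\nu\psi_\nu$, where $p_\nu$ is the product of the factors $\varphi(c)$ or $1-\varphi(c)$ on the path to $\nu$. At each height, the weights $p_\nu$ sum to one.

**Lemma A.5.**

*(a) $0\le V\le6\cdot2^N$, and $V$ is nondecreasing in each coordinate.*

*(b) The sum of $\partial_iV$ over the coordinates of height $k$ is at most $C2^k$.*

*(c) If the root flag is at most $3/4$, then some coordinate $i$, of some height $k$, has $s_i\le3/4$ and $\partial_iV\ge\rho_k$.*

*(d) Outside its gates, $s_i$ occurs only in the factor $1+s_i$. For $i>1$, this factor is always multiplied by a gate of $s_{i-1}$ or of $s_i$.*

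*Proof.* (a) Induction gives $0\le V_\nu\le M_k$. Monotonicity follows by the same induction, because the term $\varphi'(c_\nu)(M_{k-1}+V_{\nu1}-V_{\nu0})$ in the switch derivative is nonnegative.

(b) At height $k$, we have $\partial V/\partial c_\nu\le C2^kp_\nu$ and $\partial V/\partial o_\nu\le C2^k(p_\nu+p_{\mathrm{parent}(\nu)})$, omitting the parent at the root. Sum over $\nu$.

(c) We prove the claim for each $V_\nu$ by induction. It is immediate for leaves. For an internal node there are three cases.

- If $1/2\le c_\nu\le3/4$, choose $c_\nu$.
- If $c_\nu<1/2$, choose $c_\nu$ when $o_{\nu0}>3/4$. Otherwise apply the induction hypothesis to $V_{\nu0}$, which has weight one.
- If $c_\nu>3/4$, choose $o_\nu$ when $o_{\nu1}>3/4$. Otherwise apply it to $V_{\nu1}$, which has weight one.

In the inductive cases, $\psi_\nu$ can only increase the derivative.

(d) The predecessor of $c_\nu$ is $o_{\nu0}$, and that of an internal flag $o_\nu$ is $o_{\nu1}$. The predecessor of any leaf but the first is the switch of the lowest ancestor whose right subtree contains it. The gate of that switch occurs in $p_\nu$. □

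We now hide each coordinate in a block $U_i\in\mathbb R^d$. Let $\pi(W)=W/\sqrt{1+\|W\|^2}$. Given unit vectors $\theta_i$, set $s_i(U)=\langle\theta_i,\pi(U_i/\rho_k)\rangle$ for a coordinate of height $k$. Let $U^{(k)}$ collect the blocks of height $k$, and define

$$R_k(U)=\sqrt{4^k+\|U^{(k)}\|^2},\qquad H(U)=-V(s(U))+\sum_{k=0}^N\frac{(k+1)^2}{100}\big(R_k(U)-2^k\big).$$

Then $H(0)-\inf H\le6\cdot2^N$.

**Lemma A.6.** *There is a numerical $c_0\in(0,1)$ such that $\|\nabla H(U)\|\ge c_0$ whenever the root flag is at most $3/4$.*

*Proof.* We may assume $\|\nabla H(U)\|\le1/200$. For a block of height $k$, write $\varrho=\sqrt{1+\|U_i/\rho_k\|^2}$ and $\pi=\pi(U_i/\rho_k)$. Then $\|\pi\|^2=1-\varrho^{-2}$, so $1-s_i^2\ge\varrho^{-2}$. Differentiation gives

$$\nabla_{U_i}H=-X(\theta_i-s_i\pi)+Y\pi,\qquad X=\frac{\partial_iV}{\rho_k\varrho},\quad Y=\frac{2^k\varrho}{100R_k}.$$

The inner product of the first term with $U_i$ is $-s_i\varrho^{-2}\partial_iV\ge-\partial_iV$. Summing over height $k$ and using Lemma A.5(b),

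$$\frac{R_k-2^k}{100}\le\frac{\|U^{(k)}\|^2}{100R_k}\le\frac{R_k}{200}+C2^k.$$

Hence $R_k\le C2^k$. It follows that $c'\varrho\le Y\le\varrho/100$ for a numerical $c'>0$.

Now take the block from Lemma A.5(c), so that $X\ge1/\varrho$ and $s_i\le3/4$. If $\varrho\le3$, then

$$\langle\nabla_{U_i}H,-\theta_i\rangle=X(1-s_i^2)-Ys_i\ge\tfrac1{27}-\tfrac3{100}>\tfrac1{200},$$

a contradiction. So $\varrho>3$, and

$$\langle\nabla_{U_i}H,\pi-\theta_i\rangle=Y(\|\pi\|^2-s_i)+X(1-s_i^2-s_i\varrho^{-2})\ge3c'\big(\tfrac89-\tfrac34\big).$$

Since $\|\pi-\theta_i\|\le2$, the claim follows. □

### A.7 The Hard CSBO Instance

Fix an integer $n\ge B$ such that

$$\epsilon(\sqrt n+\mathcal L^8)\le c_1\Gamma,\tag{8}$$

where $c_1$ is a small numerical constant. A context consists of a vector $b\sim\mathcal N(0,I_d/d)$ and, for each leaf $i$, a vector $\omega_i$ uniform on the sphere of radius $8\sqrt n$ in $\mathbb R^d$. These vectors are independent. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$.

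**Decomposition by scale.** For $t\in\mathbb R^d$, define $2N+2$ *pieces*:

$$\begin{aligned}H_0(U,t)&=-\chi(16\|t-b\|^2)\sum_{\text{leaves }i}p_i\big(1+\langle\theta_i+\omega_i,\pi(U_i)\rangle\big),\\ H_k(U)&=-\sum_{\nu\text{ of height }k}p_\nu\psi_\nu&&(1\le k\le N),\\ H_k'(U)&=(k+1)^2\big(R_k(U)-2^k\big)/100&&(0\le k\le N).\end{aligned}$$

At $t=b$, their sum has expectation $H(U)$. Index the pieces as $H_e$, with heights $k_e$. The *radius* $S_e$ is the constant $2^k$ for $H_k$ and the function $R_k$ for $H'_k$. Put $A_e=(k_e+1)^6$, except that $A_e=\sqrt n$ for $H_0$.

**Lemma A.7.** *For $0\le j\le3$, we have $\|\nabla^jH_e\|\le CA_eS_e^{1-j}$ and $\|\nabla^jS_e\|\le CS_e^{1-j}$.*

*Proof.* The function $R_k$ is the Euclidean norm of $(2^k,U^{(k)})$. This gives the claims for the radii and for $H'_k$.

The derivatives of $\pi$ are bounded independently of $d$, and $\rho_{k-1}\ge\rho_k/2$. Hence $\|\nabla^j\psi_\nu\|\le C2^k\rho_k^{-j}$ at height $k$. We claim that for unit vectors $\zeta_1,\dots,\zeta_j$,

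$$\sum_{\nu\text{ of height }k}\big|\nabla^jp_\nu[\zeta_1,\dots,\zeta_j]\big|\le C\Big(\sum_{l>k}\rho_l^{-1}\Big)^j\le C\rho_k^{-j}.$$

To see this, expand by the product rule, assigning each derivative to a height $l>k$. For a fixed assignment, sum over the tree from the bottom up. At height $l$, the absolute values of two sibling factors sum to one if they are not differentiated. They sum to at most $C\rho_l^{-r}$ if they are differentiated $r$ times. At most three heights are differentiated, which proves the claim.

The product rule now gives $\|\nabla^jH_k\|\le C2^k\rho_k^{-j}\le C(k+1)^62^{k(1-j)}$ for $k\ge1$. For $H_0$, the cutoff has bounded derivatives and $\|\theta_i+\omega_i\|\le9\sqrt n$, so the same argument applies. □

**Scaling.** With a large numerical constant $C_1$, set

$$\gamma=\frac{32\epsilon}{c_0\kappa},\qquad\delta=\frac{C_1\sqrt n\,\epsilon}\Lambda,\qquad\varsigma=\frac\tau{2\mu}.$$

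Let $N$ be the largest integer with $6\gamma\delta2^N\le\Delta$. We choose $C_1$ first and then $c_1$. By (8) and $\epsilon\Gamma\le\Delta L$,

$$N\ge0,\qquad2^N\asymp\frac{\Delta L}{\sqrt n\,\epsilon^2},\qquad N+1\le C\mathcal L.\tag{9}$$

Let $h_e(u,t)=\gamma\delta H_e(u/\delta,t/\delta)$ and $r_e(u)=\delta S_e(u/\delta)\ge\delta2^{k_e}$. Lemma A.7 gives $\|\nabla^jh_e\|\le C\gamma A_er_e^{1-j}$ and $\|\nabla^jr_e\|\le Cr_e^{1-j}$. Moreover,

$$\sum_e(k_e+1)\gamma A_e\le C\gamma\big(\sqrt n+(N+1)^8\big)\le Cc_1\ell_{f,0},\tag{10}$$

$$\sum_e\frac{(k_e+1)\gamma A_e}{r_e}\le\frac{C\gamma\sqrt n}\delta\le\frac{C\Lambda}{C_1\kappa}.\tag{11}$$

The sum in (11) is bounded independently of $N$, which is why no logarithm is lost.

**The instance.** The lower-level variable is $y=(u,t,z)$, with one scalar $z_e$ per piece. The variable $x$ has the dimension of $u$. Start at $x_0=0$, $y_0=0$. Let $\eta\mid\xi\sim\mathcal N(\delta b,\varsigma^2I_d/d)$, and put

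$$g_0=\mu\|y\|^2-2\mu\langle\kappa x/4,u\rangle-2\mu\langle\eta,t\rangle.$$

*Case I: $\ell_{f,1}\ge\ell_{f,0}\ell_{g,2}/\mu$.* Take $f=\sum_eh_e$ and $g=g_0$.

*Case II: otherwise.* Put $G_e=\ell_{f,0}/(2(k_e+1))$ and $\tilde h_e=h_e/G_e$. Take

$$f=\sum_eG_ez_e,\qquad g=g_0+\mu\sum_eE_e,\qquad E_e=\chi(z_e/r_e)\big(\tilde h_e^2-2z_e\tilde h_e\big).$$

**Lemma A.8.** *For every choice of $d$ and $(\theta_i)$, the instance satisfies Assumptions 2.1 and 2.2, and*

$$F(x)=\gamma\delta\,H\big(\kappa x/(4\delta)\big).\tag{12}$$

*Proof.* In Case I, $\Lambda\le4\kappa\ell_{f,1}$. So (10) and (11) give $\|\nabla f\|\le\ell_{f,0}$ and $\|\nabla^2f\|\le\ell_{f,1}$. The function $g$ is quadratic, and $y^\star=(\kappa x/4,\delta b,0)$.

In Case II, $f$ is linear and $\sum_eG_e^2\le\ell_{f,0}^2$. Put $\tilde A_e=\gamma A_e/G_e$. By (10), $\sum_e\tilde A_e\le Cc_1$, so $|\tilde h_e|\le r_e/2$ for small $c_1$. On the support of the cutoff, $|z_e|\le2r_e$ and $\|\nabla^j[\chi(z_e/r_e)]\|\le Cr_e^{-j}$. The product rule gives

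$$\|\nabla^jE_e\|\le C\tilde A_er_e^{2-j}\qquad(0\le j\le3).$$

Thus $\|\nabla^2\sum_eE_e\|\le1$. Since $\Lambda\le4\kappa\ell_{f,0}\ell_{g,2}/\mu$ in this case, (11) gives

$$\|\nabla^3g\|\le\frac{C\mu\Lambda}{C_1\kappa\ell_{f,0}}\le\ell_{g,2}.$$

In both cases, $\nabla^2_{22}g\succeq\mu I$ and $\|\nabla^2g\|\le3\mu+\mu\kappa/2\le\ell_{g,1}$, because $\kappa\ge6$.

To find $y^\star$ in Case II, consider the point $u=\kappa x/4$, $t=\delta b$, $z_e=\tilde h_e(u,t)$. Near it, all cutoffs $\chi(z_e/r_e)$ equal one. Up to a term independent of $y$, the function $\bar g$ there equals

$$\mu\|u-\kappa x/4\|^2+\mu\|t-\delta b\|^2+\mu\sum_e(z_e-\tilde h_e)^2.$$

The point is stationary, so it is $y^\star$ by strong convexity.

In both cases, $f(x,y^\star)=\sum_eh_e(\kappa x/4,\delta b)$. Taking expectations proves (12), and the choice of $N$ gives the gap bound. The gradient noise has second moment $4\mu^2\varsigma^2=\tau^2$ at every point. At $x=0$, only the piece $H_0$ is nonzero, so $\|z^\star\|\le\delta$. By (8), $\mathbb E\|y^\star(0;\xi)\|^2\le2\delta^2\le(\Gamma/\Lambda)^2\le D_0^2$. □

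By Lemma A.6 and (12),

$$\|\nabla F(x)\|\ge8\epsilon\quad\text{whenever the root flag of }\kappa x/(4\delta)\text{ is at most }3/4.\tag{13}$$

### A.8 The Information Revealed by Queries

Draw the $\theta_i$ independently and uniformly from the unit sphere. We may assume that each context and conditional sample is drawn when first queried. Put $m=\lfloor\varsigma^2/\delta^2\rfloor$. A context becomes *open* when its $(m+1)$-st conditional sample is queried.

**Lemma A.9.** *Fix an integer $Q$. Consider the event that an algorithm stops within $Q$ queries, opens at most $n2^N$ contexts, and returns $\hat x$ with $\|\nabla F(\hat x)\|<8\epsilon$. As $d\to\infty$, its probability tends to zero, uniformly over algorithms with context memory $B\le n$.*

*Proof.* Let $i_j$ be the coordinate index of the $j$-th leaf. *Phase $j$* lasts while the number of opened contexts lies in $((j-1)n,jn]$. Phase 1 also includes the time before the first opening.

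Define a censored oracle by two changes to the formulas for $f$ and $g$:

- for an unopened context, replace $H_0$ by zero;
- in phase $j$, replace all gates of coordinates $i\ge i_j$ by zero.

Run the algorithm against this oracle. Abort if it attempts more than $Q$ queries or more than $n2^N$ openings. Call a query in phase $j$ *lucky* if either

1. its context is unopened and $\|t/\delta-b\|^2\le1/8$, or
2. $s_i(u/\delta)\ge1/4$ for some $i\ge i_j$.

Treat the output as one more query with $u=\kappa\hat x/4$, subject only to the second test.

At a query that is not lucky, the true and censored functions agree in a neighborhood. So the two runs coincide until the first lucky query. If the output is not lucky, (13) applies to it. It therefore suffices to show that the censored run has a lucky query with probability $o(1)$. Each union bound below has a number of terms independent of $d$.

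*First test.* Fix a query number and a context number. Until that context opens, the censored answers depend on its vector $b$ only through its first $m$ conditional samples. Given these samples, $b$ is Gaussian with covariance $\frac{1}{d(1+m\delta^2/\varsigma^2)}I\succeq\frac1{2d}I$. (If $m=0$, this test never applies.) Among balls of a given radius, the one centered at the mean has the largest Gaussian mass. The test thus succeeds with probability at most

$$\mathbb P\big(\|\mathcal N(0,I_d)\|^2\le d/4\big)=o(1).$$

*Second test.* By Lemma A.5(d), the answers before phase $j$ do not involve $\theta_i$ or $\omega_i$ for any $i\ge i_j$. During phase $j$, they involve these vectors only through the sums $\theta_{i_j}+\omega_{i_j}$ of the open contexts that are queried. Such a context was either held when the phase began or opened during it. So there are at most $B+n\le2n$ of them.

Fix a query number, a phase $j$, and a set $\mathcal S\subseteq\{1,\dots,Q+2n\}$ of $2n$ context numbers. Consider the event that the query lies in phase $j$ and that all open contexts queried so far in this phase belong to $\mathcal S$. On this event, the query equals a fixed measurable function of

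- the $2n$ sums $\theta_{i_j}+\omega_{i_j}$ belonging to $\mathcal S$, and
- variables independent of all $\theta_i,\omega_i$ with $i\ge i_j$.

We bound the probability that this function passes the test. For $i>i_j$, it is independent of $\theta_i$, so $\mathbb Es_i^2\le1/d$.

For $i=i_j$, let $\Pi$ be the orthogonal projection onto the span of the $2n$ sums. As $d\to\infty$, their Gram matrix tends in probability to $64nI+\mathbf 1\mathbf 1^\top$, and their inner products with $\theta_i$ tend to one. Hence, in probability,

$$\|\Pi\theta_i\|^2\longrightarrow\mathbf 1^\top(64nI+\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1=\frac{2n}{66n}=\frac1{33}.$$

Given the sums, the law of $(I-\Pi)\theta_i$ is rotation invariant in the orthogonal complement of their span. Its inner product with $\pi(u_i/\delta)$ therefore has second moment at most $1/(d-2n)$. Since $1/\sqrt{33}<1/4$, we obtain $\mathbb P(s_i\ge1/4)=o(1)$. A union bound completes the proof. □

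### A.9 Proof of Theorem 3.4

Let $Q_0$ bound the expected number of queries on all instances, and put $Q=\lceil8Q_0\rceil$. Choose $d$ so that the probability in Lemma A.9 is at most $1/4$. By Markov's inequality, each of the events "more than $Q$ queries" and "$\|\nabla F(\hat x)\|\ge8\epsilon$" has probability at most $1/8$. So with probability at least $1/2$, the algorithm opens more than $n2^N$ contexts. The same is then true for some fixed choice of $(\theta_i)$.

Each open context accounts for at least

$$m+1\ge\frac{\varsigma^2}{\delta^2}=\frac{\sigma^2}{4C_1^2n\epsilon^2}$$

queried conditional samples. By (9), the expected numbers of contexts and of queried conditional samples are, respectively,

$$\Omega\Big(\frac{\sqrt n\,\Delta L}{\epsilon^2}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{\Delta L\sigma^2}{\sqrt n\,\epsilon^4}\Big).$$

Take $c\le c_1/2$. Then both $n=\lfloor(c_1\Gamma/(2\epsilon))^2\rfloor$ and $n=B$ are at least $B$ and satisfy (8). The first choice gives $\Omega(\Delta L\Gamma\epsilon^{-3})$ contexts. The second gives $\Omega(\Delta L\sigma^2\epsilon^{-4}/\sqrt B)$ queried conditional samples. Decreasing $c$ if necessary proves the theorem. □
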